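# Tight Approximation Theorems for Minimum-Cost Square-free 2-factors in Bipartite Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A 2-factor is square-free if none of its cycles has length four. In bipartite graphs, the existence of such a 2-factor, and more generally of a $K_{t,t}$-free $t$-factor, can be decided in polynomial time. Finding one of minimum cost is NP-hard, and the known exact polynomial algorithms require the costs to be vertex-induced on every $K_{t,t}$.

We determine the approximability of this problem in bipartite graphs with arbitrary nonnegative costs. For every $t\ge2$ we give a polynomial 2-approximation algorithm, and we prove that every constant ratio below 2 is NP-hard to achieve. For $t=2$ the hardness holds even in cubic planar bipartite graphs with costs 0 and 1. The integrality gap of the natural linear program is also exactly 2. Our rounding method further shows that every fractional solution agrees, within a factor of two on each edge, with a convex combination of integral solutions. It also gives a $5/6$-approximation algorithm for maximum-weight square-free 2-matchings in bipartite graphs.

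## 1 Introduction

Let $G=(V,E)$ be a simple graph and $t\ge 2$ an integer. A set $M\subseteq E$ is a *$t$-matching* if every vertex meets at most $t$ of its edges, and a *$t$-factor* if every vertex meets exactly $t$. It is *$K_{t,t}$-free* if it contains no copy of $K_{t,t}$. For $t=2$ we say *square-free*. The *minimum-cost $K_{t,t}$-free $t$-factor problem* asks for such a factor of least total cost, given a nonnegative cost on each edge.

Forbidding short cycles in a 2-factor is a classical way to move from matching theory toward the traveling salesman problem. Papadimitriou showed that excluding all cycles of length at most five is already NP-hard (see [4]). When only triangles are excluded, the maximum-weight 2-matching problem has an approximation scheme [3], and Mömke [16] has recently given an exact polynomial algorithm. When squares are excluded as well, Noguchi and Terao [17] gave an approximation scheme for the cardinality problem, whereas the weighted problem has been known to be NP-hard since the work of Vornberger [27].

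In bipartite graphs the unweighted problem is well understood. Min-max theorems are due to Király [9], Hartvigsen [8] and Frank [5], and combinatorial algorithms to Hartvigsen [8] and Pap [19]. Takazawa [25] described all maximum square-free 2-matchings by a canonical decomposition. It singles out a family of disjoint squares, each of which contains exactly three edges of every maximum solution.

The weighted problem remains NP-hard in bipartite graphs, as shown by Király (see [5]), and even in cubic planar bipartite graphs, as shown by Bérczi and Kobayashi [2]. Positive results have therefore assumed that the weights are *vertex-induced* on every $K_{t,t}$. This means that, inside each copy, the weight of an edge is a sum of two numbers attached to its ends. Under this assumption Makai [12] proved that the natural linear program has an integral optimum, and combinatorial algorithms followed [18, 24, 26]. Kobayashi, Szabó and Takazawa [10] showed that the same assumption characterizes the M-concavity of the associated function on degree sequences.

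Much less is known for general weights. In complete graphs with metric costs, 2-factors with restricted cycle lengths can be approximated within a constant factor [6, 14], and most such problems are APX-hard [13, 14]. For minimum-cost square-free 2-factors in bipartite graphs, where shortcutting is not available, we know of no earlier constant ratio. For maximum-weight square-free 2-matchings, the best ratio we know of is $3/4$, obtained by deleting the lightest edge of each square in a maximum-weight 2-matching.

This paper removes the assumption on the costs and determines what is lost by doing so. In bipartite graphs, **the approximation threshold of the minimum-cost $K_{t,t}$-free $t$-factor problem is exactly 2 for every $t\ge2$**, unless P = NP. Theorem 8 gives a polynomial 2-approximation algorithm, even when $t$ is part of the input. Theorem 15 shows that every smaller constant ratio is NP-hard to achieve, for $t=2$ already in cubic planar graphs with costs 0 and 1. The integrality gap of Makai's linear program, in its factor form, is also exactly 2 (Theorem 16).

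The same methods give three further results for bipartite graphs. The first is a decomposition theorem for fractional solutions, which contains the integrality of Makai's program and identifies all edges that lie in some maximum $K_{t,t}$-free $t$-matching (Theorem 9 and Corollary 10). The second is a $5/6$-approximation algorithm for maximum-weight square-free 2-matchings (Theorem 13). The third is that any single cost matrix on $K_{t,t}$ which is not vertex-induced rules out an approximation scheme, unless P = NP (Theorem 17).

Both directions start from the squares in the decomposition of [25]. When a square contains exactly three edges of a solution, the missing edge is specified by two choices, one in each color class. The cost of the square is within a factor of two of a sum of separate charges for these choices, and this gives the algorithm. On the other hand, one edge can pay for both choices at once, and this gives the hardness.

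The paper proceeds as follows. Section 2 fixes the notation and recalls known theorems. Section 3 presents the rounding algorithm. The approximation and decomposition theorems are proved in Section 4, and the lower bounds in Section 5.

## 2 Linear programs and known theorems

Let $G=(V^+,V^-;E)$ be a bipartite graph with vertex set $V=V^+\cup V^-$. Parallel edges are allowed unless $G$ is called simple. The set of edges at a vertex $v$ is denoted by $\delta(v)$. For $w\in\mathbf R^E$ and $F\subseteq E$, let $w(F)=\sum_{e\in F}w_e$, and for a subgraph $K$ let $w(K)=w(E(K))$. We write $K-uv$ and $K-z$ for the deletion of an edge $uv$ and of a vertex $z$. For $b\in\mathbf Z_{\ge0}^V$, a *$b$-factor* is a set $M\subseteq E$ with $|M\cap\delta(v)|=b_v$ for all $v$. Numbers given to an algorithm are rational.

We need a class of instances that is closed under shrinking. A *$b$-biclique* is an induced subgraph $K$ of $G$ such that

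- $K$ is a simple complete bipartite graph with at least two vertices in each of its color classes $V^+(K)$ and $V^-(K)$, and
- every vertex $v$ of $K$ has degree $b_v$ in $K$.

An *instance* $(G,b,\mathcal K)$ consists of $G$, $b$, and a family $\mathcal K$ of $b$-bicliques whose membership can be tested in polynomial time. Members of $\mathcal K$ may overlap. A set $M\subseteq E$ is *$\mathcal K$-free* if $E(K)\not\subseteq M$ for all $K\in\mathcal K$. The $K_{t,t}$-free $t$-factors of a simple bipartite graph arise when $b\equiv t$ and $\mathcal K$ consists of all copies of $K_{t,t}$.

Let $P=P(G,b,\mathcal K)$ be the set of vectors $x\in[0,1]^E$ satisfying

$$x(\delta(v))=b_v\qquad(v\in V),\tag{1}$$

$$x(K)\le |E(K)|-1\qquad(K\in\mathcal K).\tag{2}$$

Its integral points are the incidence vectors of the $\mathcal K$-free $b$-factors.

Problems on $t$-matchings fit into this setting. Let $G$ be simple and let $\mathcal K$ be a family of copies of $K_{t,t}$. A *fractional $\mathcal K$-free $t$-matching* is a vector $x\in[0,1]^E$ satisfying (2) and $x(\delta(v))\le t$ for all $v$. Form $G^\circ$ by adding a vertex $o^+$ to the first color class and a vertex $o^-$ to the second. Join each old vertex to the new vertex of the opposite class by $t$ parallel edges, and join $o^+$ to $o^-$ by $t|V|$ parallel edges. All new edges have weight zero. Put

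$$b_v=t\ \ (v\in V),\qquad b_{o^-}=t|V^+|,\qquad b_{o^+}=t|V^-|.$$

Restriction to $E$ maps $P(G^\circ,b,\mathcal K)$ onto the fractional $\mathcal K$-free $t$-matchings, and its integral points onto the integral ones. The edges $o^+o^-$ carry total value $x(E)$. Thus we can prescribe $x(E)=k$ by deleting them and subtracting $k$ from $b_{o^+}$ and $b_{o^-}$.

The only integrality theorem used in our proofs is the following consequence of total unimodularity.

**Theorem 1** (see [23])**.** *For a bipartite graph, every vertex of the polytope $\{x\in[0,1]^E\mid x\text{ satisfies }(1)\}$ is integral.*

A vector $c\in\mathbf R^E$ is *vertex-induced* on a subgraph $K$ if there is $p\colon V(K)\to\mathbf R$ with $c_{uv}=p(u)+p(v)$ for all $uv\in E(K)$. We state Makai's integrality theorem for comparison.

**Theorem 2** ([12])**.** *Let $G$ be a simple bipartite graph and let $c$ be vertex-induced on every $K_{t,t}$. Then the maximum of $c\cdot x$ over the fractional $K_{t,t}$-free $t$-matchings is attained by an integral vector.*

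The lower bounds use two standard consequences of the PCP theorem. An instance of *Label Cover* consists of a simple bipartite graph $(X,Y;F)$, a finite set $\Sigma$, and a relation $R_{rs}\subseteq\Sigma\times\Sigma$ for each $rs\in F$, where $r\in X$ and $s\in Y$. A labeling $\ell\colon X\cup Y\to\Sigma$ *satisfies* $rs$ if $(\ell(r),\ell(s))\in R_{rs}$.

**Theorem 3** ([1, 21])**.** *For every $\varepsilon>0$ there is a finite set $\Sigma$ for which it is NP-hard to distinguish Label Cover instances in which some labeling satisfies all of $F$ from those in which every labeling satisfies at most $\varepsilon|F|$ edges.*

**Theorem 4** ([1, 20])**.** *There is $\varepsilon_0>0$ such that it is NP-hard to approximate the maximum size of a cut in a graph within a factor of $1+\varepsilon_0$.*

## 3 Rounding fractional factors by shrinking

We use the shrinking operation of the algorithms in [8, 19, 24], in the form described in [25], but we apply it to a fractional solution. Contracting a tight set at a vertex of a polytope is a familiar device from Schrijver's proof of the perfect matching polytope theorem [22] and from iterative rounding [11]. Representing the weight of a biclique by numbers on its vertices is familiar from the vertex-induced case [18, 24]. The point here is that the representation need only be approximate, because the errors made in successive shrinkings do not compound.

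### 3.1 Tight bicliques

A member $K\in\mathcal K$ is *tight* for $x\in P$ if (2) holds with equality. Although $\mathcal K$ may be exponentially large, the tight and violated members are easy to find.

**Lemma 5.** *Given $x\in[0,1]^E$ satisfying* (1)*, all $K\in\mathcal K$ with $x(K)\ge|E(K)|-1$ can be listed in polynomial time.*

*Proof.* For such a $K$, the numbers $1-x_e$ on $E(K)$ sum to at most 1. Since $|V^+(K)|\ge2$, there is $u\in V^+(K)$ at which they sum to at most $1/2$. By (1), their sum at $u$ equals $x(\delta(u)\setminus E(K))$. Hence $T_u=\{e\in\delta(u)\mid x_e\ge1/2\}$ consists of all edges of $K$ at $u$ and at most one other edge.

It follows that $V^-(K)$ is the set of ends in $V^-$ of some $T_u$, or of some $T_u$ with one edge removed. This gives at most $|V|+|E|$ candidates for $V^-(K)$, and symmetrically for $V^+(K)$. We test every pair. □

By Lemma 5 and the ellipsoid method [7], we can in polynomial time decide whether $P$ is empty and, if it is not, find a vertex of $P$ minimizing a given linear function.

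To *shrink* $K\in\mathcal K$, delete $E(K)$, identify $V^+(K)$ into one vertex $v_K^+$, and identify $V^-(K)$ into one vertex $v_K^-$. Call the resulting graph $G'$. Let $b'$ be 1 on the two new vertices and agree with $b$ elsewhere. Let $\mathcal K'$ consist of the members of $\mathcal K$ that are vertex-disjoint from $K$. Then $(G',b',\mathcal K')$ is again an instance, and we denote its polytope by $P'$. Since $K$ is induced, every edge of $G'$ had at most one end in $V(K)$.

**Lemma 6.** *The following statements hold.*

(i) *Let $K$ be tight for $x\in P$, and put $\mu_e=1-x_e$ for $e\in E(K)$. Then $\mu$ is a probability distribution on $E(K)$, and*

$$x(\delta(z)\setminus E(K))=\mu(\delta(z)\cap E(K))\qquad(z\in V(K)).\tag{3}$$

*The restriction $x'$ of $x$ to $E\setminus E(K)$ belongs to $P'$.*

(ii) *Let $M'$ be a $\mathcal K'$-free $b'$-factor in $G'$. Let $u\in V^+(K)$ and $v\in V^-(K)$ be the original ends of its edges at $v_K^+$ and $v_K^-$. Then $M=M'\cup E(K-uv)$ is a $\mathcal K$-free $b$-factor in $G$.*

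*Proof.* Tightness says that $\mu$ sums to 1. Equation (3) follows from (1), since $b_z$ is the degree of $z$ in $K$. Summing (3) over each color class of $K$ gives the degree equations at $v_K^+$ and $v_K^-$. All other constraints of $P'$ are constraints of $P$. This proves (i).

In (ii), $M$ clearly has the required degrees. Suppose that $E(J)\subseteq M$ for some $J\in\mathcal K$. Each vertex $z$ of $J$ has degree $b_z$ in $J$, so $J$ is a component of $(V,M)$. Since $M'$ is $\mathcal K'$-free, $J$ meets $K$. The graph $K-uv$ is connected and is contained in $(V,M)$, so $V(K)\subseteq V(J)$. As $J$ is induced, it contains the edge $uv$. This contradicts $uv\notin M$. □

We call the passage from $M'$ to $M$ the *expansion* of $K$.

### 3.2 The rounding algorithm

The algorithm receives a vector $c\in\mathbf R^E$ of arbitrary signs. For each $K\in\mathcal K$ it also has access to a function $\pi_K\colon V(K)\to\mathbf R$, computable in polynomial time, such that

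$$\pi_K(u)+\pi_K(v)\le c(K-uv)\qquad(uv\in E(K)).\tag{4}$$

**Algorithm Round**

**Input:** An instance $(G,b,\mathcal K)$ with $P\ne\emptyset$, a vector $c$, and functions $\pi_K$ satisfying (4).

**Output:** A $\mathcal K$-free $b$-factor $M$ and a family $\mathcal S\subseteq\mathcal K$.

**Step 0:** Put $\mathcal S=\emptyset$.

**Step 1 (Optimization):** Find a vertex $x$ of the polytope of the current instance that minimizes $c\cdot x$. If $x$ is integral, let $M$ be its support and go to Step 3.

**Step 2 (Shrinking):** Find a member $K$ of the current family that is tight for $x$. For each $z\in V(K)$ and each $e\in\delta(z)\setminus E(K)$, add $\pi_K(z)$ to $c_e$. Add $K$ to $\mathcal S$, shrink $K$, and go to Step 1.

**Step 3 (Expansion):** Expand the members of $\mathcal S$ in reverse order. Return $M$ and $\mathcal S$.

We write $E(\mathcal S)=\bigcup_{K\in\mathcal S}E(K)$.

**Theorem 7.** *Algorithm Round runs in polynomial time and returns a $\mathcal K$-free $b$-factor $M$. The members of $\mathcal S$ are vertex-disjoint, and $M$ contains all edges of each $K\in\mathcal S$ except one, denoted by $u_Kv_K$. For the input vector $c$,*

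$$c(M\setminus E(\mathcal S))+\sum_{K\in\mathcal S}\bigl(\pi_K(u_K)+\pi_K(v_K)\bigr)\le\min_{x\in P}c\cdot x.\tag{5}$$

*Proof.* We use induction on $|V|$. Let $x$ be the first vertex found in Step 1. If it is integral, all assertions hold with $\mathcal S=\emptyset$. Otherwise some $K$ is tight, since a vertex of $P$ at which no inequality (2) is tight is a vertex of the polytope in Theorem 1.

Let $K$ be the member chosen in Step 2, and let $c'$ be the new cost vector on $G'$. With $\mu$ and $x'$ as in Lemma 6(i), we have

$$\sum_{e\in E(K)}c_ex_e=c(K)-\sum_{e\in E(K)}\mu_ec_e=\sum_{uv\in E(K)}\mu_{uv}\,c(K-uv).$$

By (3) and (4), therefore,

$$c'\cdot x'-c\cdot x=\sum_{uv\in E(K)}\mu_{uv}\bigl(\pi_K(u)+\pi_K(v)-c(K-uv)\bigr)\le0.$$

Thus $P'$ is nonempty, and the minimum of $c'$ over $P'$ is at most $c\cdot x$.

No edge of a member of $\mathcal K'$ has an end in $V(K)$. Hence $c'$ agrees with $c$ on these edges, and (4) holds in the new instance. The induction hypothesis applies to the rest of the run, which produces $M'$ and $\mathcal S'$. By Lemma 6(ii), the expansion $M$ of $M'$ is a $\mathcal K$-free $b$-factor, and $\mathcal S=\mathcal S'\cup\{K\}$ has the stated structure. The edges of $M'$ at $v_K^+$ and $v_K^-$ lie outside $E(\mathcal S')$, so

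$$c'(M'\setminus E(\mathcal S'))=c(M\setminus E(\mathcal S))+\pi_K(u_K)+\pi_K(v_K).$$

Inequality (5) for $M'$ now gives (5) for $M$.

There are at most $|V|/4$ shrinkings, and the cost of an edge is changed at most once at each end. By Lemma 5, the running time is polynomial. □

Taking $c=0$ and $\pi_K=0$ shows that a $\mathcal K$-free $b$-factor exists if and only if $P\neq\emptyset$.

## 4 Approximation and decomposition theorems

Let $K$ be a $b$-biclique and $uv\in E(K)$. The edge $uv$ lies in neither $K-u$ nor $K-v$, and every other edge of $K$ lies in one or both of them. For $w\ge0$, it follows that

$$w(K-uv)\le w(K-u)+w(K-v)\le2\,w(K-uv).\tag{6}$$

This inequality gives our upper bound.

**Theorem 8.** *For an instance $(G,b,\mathcal K)$ and $w\in\mathbf R_{\ge0}^E$, one can in polynomial time either conclude that there is no $\mathcal K$-free $b$-factor or find one, $M$, with*

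$$w(M)\le2\min_{x\in P}w\cdot x.$$

*In particular, in simple bipartite graphs with nonnegative costs, there are polynomial 2-approximation algorithms for finding a minimum-cost $K_{t,t}$-free $t$-factor and for finding a cheapest $K_{t,t}$-free $t$-matching of maximum size. Here $t\ge2$ may be part of the input.*

*Proof.* Suppose that $P\ne\emptyset$. Run Algorithm Round with $c=2w$ and $\pi_K(z)=w(K-z)$. The second inequality in (6) is (4). By the first inequality in (6),

$$\begin{aligned}w(M)&=w(M\setminus E(\mathcal S))+\sum_{K\in\mathcal S}w(K-u_Kv_K)\\&\le c(M\setminus E(\mathcal S))+\sum_{K\in\mathcal S}\bigl(\pi_K(u_K)+\pi_K(v_K)\bigr),\end{aligned}$$

and (5) gives the bound. For $t$-matchings of maximum size, apply this to $G^\circ$ with the largest prescribed size $k$ for which the polytope is nonempty. □

The next theorem compares $P$ with its integer hull edge by edge.

**Theorem 9.** *For every $x\in P$ there is a convex combination $y$ of incidence vectors of $\mathcal K$-free $b$-factors such that*

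(i) $\frac12x_e\le y_e\le2x_e$ *for every $e\in E$, and*

(ii) $c_0\cdot y=c_0\cdot x$ *for every $c_0\in\mathbf R^E$ that is vertex-induced on all members of $\mathcal K$.*

*Proof.* The vectors $c_0$ in (ii) form a linear space. If no such $y$ exists, then by Farkas' lemma there are $w_1,w_2\ge0$ and a vector $c_0$ in this space with the following property. For

$$d=w_1-w_2+c_0,\qquad c=2w_1-\tfrac12w_2+c_0,$$

every $\mathcal K$-free $b$-factor $M$ satisfies $d(M)>c\cdot x$.

Let $p_K$ induce $c_0$ on $K$, and define

$$\pi_K(z)=w_1(K-z)-\tfrac12w_2(K-z)+\tfrac12c_0(K)-p_K(z).$$

Applying (6) to $w_1$ and to $w_2$ gives

$$d(K-uv)\le\pi_K(u)+\pi_K(v)\le c(K-uv)\qquad(uv\in E(K)).$$

Thus (4) holds. Since also $d\le c$, the output $M$ of Algorithm Round has $d(M)$ at most the left-hand side of (5). Hence $d(M)\le c\cdot x$, a contradiction. □

Assertion (ii), applied to $G^\circ$, implies Theorem 2. Assertion (i) gives information on individual edges. Following [25], call an edge *admissible* if it lies in some $K_{t,t}$-free $t$-matching of maximum size. For $t=2$, it is shown in [25, Theorem 12(ii)] that all edges between two parts of the canonical decomposition are admissible. The following criterion covers every edge and every $t$.

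**Corollary 10.** *An edge of a simple bipartite graph is admissible if and only if it has positive value in some fractional $K_{t,t}$-free $t$-matching $x$ maximizing $x(E)$.*

*Proof.* Extend a maximizer $x$ to $G^\circ$ and apply Theorem 9. The incidence vector of $E$ is vertex-induced on every $K_{t,t}$ of $G$, so $y(E)=x(E)$. Hence every $t$-matching that occurs in $y$ has size $x(E)$. In particular, the maximum integral solutions are fractional maximizers, which proves necessity. If $x_e>0$, then $y_e>0$ by (i), which proves sufficiency. □

For squares, the functions $\pi_K$ can be chosen with more care.

**Lemma 11.** *Let $S$ be a square with perfect matchings $D_1,D_2$. Let $\varphi,\psi\in\mathbf R^{E(S)}$ satisfy $\varphi\le\psi$, $\varphi(D_1)\le\psi(D_2)$ and $\varphi(D_2)\le\psi(D_1)$. Then one can find $\sigma\colon V(S)\to\mathbf R$ with $\varphi_{uv}\le\sigma(u)+\sigma(v)\le\psi_{uv}$ for all $uv\in E(S)$.*

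*Proof.* The intervals $[\varphi(D_1),\psi(D_1)]$ and $[\varphi(D_2),\psi(D_2)]$ intersect. Hence there is a vector $\xi$ with $\varphi\le\xi\le\psi$ and $\xi(D_1)=\xi(D_2)$. Solve $\sigma(u)+\sigma(v)=\xi_{uv}$ along three edges of $S$. The equation $\xi(D_1)=\xi(D_2)$ gives the fourth. □

For a square $S$ with weights $w\ge0$, put $A=w(D_1)$, $B=w(D_2)$, and $C_{uv}=w(S-uv)$. Then

$$C(D_1)=A+2B,\qquad C(D_2)=2A+B.\tag{7}$$

For $\theta\ge1$, call $S$ *$\theta$-balanced* if $A\le\theta B$ and $B\le\theta A$. The following ratio increases from 1, the vertex-induced case, toward 2.

**Corollary 12.** *Suppose that every square of a simple bipartite graph with nonnegative costs is $\theta$-balanced. Then the minimum-cost square-free 2-factor can be approximated in polynomial time within $\rho=(2\theta+1)/(\theta+2)$.*

*Proof.* By (7), Lemma 11 applies with $\varphi=C$ and $\psi=\rho C$. Use the resulting function as $\pi_S$, put $c=\rho w$, and argue as in Theorem 8. □

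We now turn to maximum-weight 2-matchings. Balanced squares lose little in Algorithm Round, while an unbalanced square has a light edge that can simply be deleted.

**Theorem 13.** *The maximum-weight square-free 2-matching problem in simple bipartite graphs with nonnegative weights has a polynomial $5/6$-approximation algorithm.*

*Proof.* Let $\mathrm{OPT}$ be the maximum weight. Let $\mathcal K$ consist of the 2-balanced squares of $G$, and consider the instance on $G^\circ$ with $t=2$. For $S\in\mathcal K$ and $z\in V(S)$, denote by $z'$ the other vertex of $S$ in the color class of $z$. Define

$$\varphi_{uv}=\tfrac56C_{uv},\qquad\psi_{uv}=\tfrac1{12}\bigl(10C_{uv}+C_{u'v}+C_{uv'}\bigr).$$

Clearly $\varphi\le\psi$. By (7),

$$\psi(D_1)-\varphi(D_2)=\tfrac1{12}(14A+22B)-\tfrac1{12}(20A+10B)=B-\tfrac12A\ge0,$$

and symmetrically $\psi(D_2)\ge\varphi(D_1)$. Let $\sigma_S$ be given by Lemma 11. Run Algorithm Round with $c=-\frac56w$ and $\pi_S=-\sigma_S$, which satisfy (4). Every square-free 2-matching extends to a point of $P$, so (5) yields

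$$\tfrac56\,w(M\setminus E(\mathcal S))+\sum_{S\in\mathcal S}\psi_{u_Sv_S}\ge\tfrac56\,\mathrm{OPT}.\tag{8}$$

Let $M_1$ consist of the edges of $M\setminus E(\mathcal S)$ with an end in a member of $\mathcal S$, and let $M_0$ consist of its other edges. Consider $S\in\mathcal S$ with missing edge $uv$. Let $e_u$ and $e_v$ be the edges of $M_1$ at $u$ and $v$. We have three options:

- do nothing, with value $C_{uv}$;
- delete $e_u$ and $u'v$ and add $uv$, with value $C_{u'v}-w_{e_u}$;
- delete $e_v$ and $uv'$ and add $uv$, with value $C_{uv'}-w_{e_v}$.

For each $S$ choose an option of largest value. Averaging with coefficients $\frac{10}{12},\frac1{12},\frac1{12}$ shows that this value is at least $\psi_{uv}-(w_{e_u}+w_{e_v})/12$. Perform all chosen options and discard the edges outside $G$. No degree increases, so the result is a 2-matching $M^*$ in $G$. Each edge of $M_1$ is charged at most once at each end, and an edge deleted by two options is lost only once. Therefore

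$$w(M^*)\ge w(M_0)+\tfrac56w(M_1)+\sum_{S\in\mathcal S}\psi_{u_Sv_S}.$$

A square contained in $M^*$ is a component of $M^*$. It cannot meet any $S\in\mathcal S$, because $M^*$ contains a spanning path of $S$ but not all of $S$. Its edges thus lie in $M_0$, and it is not 2-balanced since $M$ is $\mathcal K$-free. Its lightest edge weighs at most $\frac12\min\{A,B\}\le\frac16(A+B)$. Deleting this edge from each such square loses at most $w(M_0)/6$. By (8), the resulting square-free 2-matching has weight at least $\frac56\mathrm{OPT}$. □

## 5 Inapproximability theorems

Throughout this section $t\ge2$ is fixed. In a $(t+1)$-regular graph, the $K_{t,t}$-free $t$-factors are the complements of the perfect matchings that contain an edge of every $K_{t,t}$. We work with these matchings.

### 5.1 Coupling two perfect matchings

Some edges of our auxiliary bipartite graphs are marked *barred* or *forced*. A perfect matching is *legal* if it contains no barred edge and all forced edges. The construction takes the following data:

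- two disjoint cubic bipartite graphs $H_1,H_2$, possibly with parallel edges and barred edges, but without forced edges;
- a list $\Gamma$ of *crossings*, each of which is a pair $\gamma=(e,f)\in E(H_1)\times E(H_2)$, with an order of the crossings along each edge;
- a nonnegative $t\times t$ matrix $W^\gamma$ for each crossing, with indices $0,\dots,t-1$;
- a positive integer $L$.

Let $C^\gamma_{\alpha\beta}$ be the sum of all entries of $W^\gamma$ other than the entry in position $(\alpha,\beta)$. For legal perfect matchings $N_1$ of $H_1$ and $N_2$ of $H_2$, the *state* of $\gamma=(e,f)$ is $(\alpha_\gamma,\beta_\gamma)\in\{0,1\}^2$, where $\alpha_\gamma=1$ means $e\in N_1$ and $\beta_\gamma=1$ means $f\in N_2$. Put

$$\Phi(N_1,N_2)=\sum_{\gamma\in\Gamma}C^\gamma_{\alpha_\gamma\beta_\gamma}.$$

We also fix a simple $(t+1)$-regular bipartite graph $Q$ and an edge $q^+q^-$ of $Q$. We require two perfect matchings of $Q$ with $K_{t,t}$-free complements, one containing $q^+q^-$ and one avoiding it. By Kőnig's edge-coloring theorem, any $Q$ without squares will do. Such a graph is obtained by deleting disjoint perfect matchings from the incidence graph of a projective plane of order at least $t$. For $t=2$ we may instead use the cube, which has a Hamilton cycle through any given edge and another avoiding it. A copy of $Q-q^+q^-$ is called a *bead*.

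We construct a graph $G$ from $H_1\cup H_2$ in four steps.

**Step 1 (Crossings).** Treat the crossings one at a time, cutting each edge into *pieces* in the given order. For $\gamma=(e,f)$, let $pq$ and $p'q'$ be the current pieces of $e$ and $f$ on which $\gamma$ lies, where $p,p'\in V^+$. Add vertices $u_0,u_1,g\in V^+$ and $v_0,v_1,h\in V^-$. Replace $pq$ by the pieces $ph$ and $u_0q$, and replace $p'q'$ by the pieces $p'v_0$ and $gq'$. Add the square on $u_0,v_0,u_1,v_1$, the edges $u_1h$ and $gv_1$, and a barred edge $gh$. All pieces of a barred edge are barred. The graph remains cubic and bipartite.

```
   q ---- u0 ------ v0 ---- p'
          |         |
          v1 ------ u1
          |         |
   q'---- g ....... h ----- p
```

*Figure 1: The replacement of a crossing of $pq$ and $p'q'$. The dotted edge is barred.*

**Step 2 (Degrees).** Extend the square of each crossing $\gamma$ to a copy $K_\gamma$ of $K_{t,t}$, using new vertices $u_i,v_i$ for $2\le i<t$. For each such $i$, add a further edge $u_iv_i$, outside $K_\gamma$, and mark it forced. The vertices outside all $K_\gamma$ are equally divided between the color classes. Pair them across the classes and join each pair by $t-2$ barred edges. Call the resulting $(t+1)$-regular graph $G_2$. For $t=2$ this step changes nothing.

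**Step 3 (Barred edges).** Replace each barred edge by a path of length three, and replace the middle edge of this path by $t$ parallel edges, one of which is forced.

**Step 4 (Beads).** Replace each edge $uv$ outside the $K_\gamma$, where $u\in V^+$, by $L$ beads joined by the *links*

$$uq_1^-,\quad q_1^+q_2^-,\quad\dots,\quad q_{L-1}^+q_L^-,\quad q_L^+v.$$

Give the edge $u_iv_j$ of $K_\gamma$ the cost $W^\gamma_{ij}$. Give cost 1 to each link that comes from a forced edge, and cost 0 to all other edges.

The graph $G$ is simple, bipartite and $(t+1)$-regular. Its size is polynomial in $L$ and the size of the other data.

**Proposition 14.** *The following statements hold.*

(i) *Every $K_{t,t}$ in $G$ is some $K_\gamma$ or lies in a bead.*

(ii) *For all legal $N_1,N_2$, there is a $K_{t,t}$-free $t$-factor in $G$ of cost $\Phi(N_1,N_2)$ whose only missing edge in each $K_\gamma$ is $u_{\alpha_\gamma}v_{\beta_\gamma}$.*

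(iii) *Every $K_{t,t}$-free $t$-factor in $G$ of cost less than $L$ has cost $\Phi(N_1,N_2)$ for some legal $N_1,N_2$.*

(iv) *Let $t=2$ and let $Q$ be the cube. If $\Gamma$ is the list of all crossings in a drawing of $H_1\cup H_2$ in the plane, ordered as they occur along the edges, then $G$ is planar.*

*Proof.* A cycle through a link contains two links and a path of length at least three inside a bead. Thus no link lies on a square. Every edge of a $K_{t,t}$ lies on a square, so each $K_{t,t}$ lies in a component of the graph obtained by deleting the links. This proves (i).

We next prove (iii). Let $M$ be such a factor and $N$ its complement. A bead has equally many vertices in the two color classes, and one link at each class. Hence $N$ contains all links of a chain or none. Since $M$ costs less than $L$, all links coming from forced edges are in $N$. Undoing Steps 4 and 3, we obtain a legal perfect matching $\bar N$ of $G_2$ that agrees with $N$ on every $K_\gamma$. In particular, $\bar N$ contains at least one edge of each $K_\gamma$. Because of the forced edges in Step 2, each such edge has the form $u_\alpha v_\beta$ with $\alpha,\beta\in\{0,1\}$.

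Let $U$ consist of $V(H_1)$ and the vertices $u_0,u_1,h$ of all crossings. Then

$$|U\cap V^+|-|U\cap V^-|=|\Gamma|.$$

Every edge of $G_2$ leaving $U$ is barred or lies in some $K_\gamma$. Hence the edges of $\bar N$ leaving $U$ are exactly its edges in the $K_\gamma$, and they all leave from $V^+$. Their number is therefore $|\Gamma|$. So each $K_\gamma$ contains exactly one edge $u_\alpha v_\beta$ of $\bar N$.

If $\alpha=0$, then $u_1$ is matched to $h$, and neither $ph$ nor $u_0q$ is in $\bar N$. If $\alpha=1$, then $u_0$ and $h$ must be matched by these two pieces. In the same way, the two pieces of $f$ at this crossing are both in $\bar N$ if $\beta=1$, and neither is if $\beta=0$. Thus $\bar N$ contains all pieces of an edge of $H_1\cup H_2$ or none. It defines legal perfect matchings $N_1,N_2$ for which the state of $\gamma$ is $(\alpha,\beta)$. The cost of $M$ is $\Phi(N_1,N_2)$.

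For (ii), reverse this correspondence. Take all pieces of the edges of $N_1\cup N_2$ and all forced edges of Steps 2 and 3. At a crossing in state $(\alpha,\beta)$, take $u_\alpha v_\beta$, together with $u_1h$ if $\alpha=0$ and $gv_1$ if $\beta=0$. This is a perfect matching of the graph after Step 3. Extend it through the beads using the two prescribed perfect matchings of $Q$. By (i), its complement is $K_{t,t}$-free, and its cost is $\Phi(N_1,N_2)$.

For (iv), Figure 1 or its mirror image replaces each crossing by a plane configuration. Steps 3 and 4 preserve planarity. □

### 5.2 The lower bounds

**Theorem 15.** *For all fixed $t\ge2$ and $\rho<2$, it is NP-hard to approximate the minimum cost of a $K_{t,t}$-free $t$-factor within the ratio $\rho$. This holds in simple $(t+1)$-regular bipartite graphs with costs 0 and 1. For $t=2$ it holds even when these graphs are planar.*

*Proof.* Fix $0<\varepsilon<2-\rho$, and take a Label Cover instance from Theorem 3. Put $k=|\Sigma|$, where we may assume $k\ge2$.

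We first describe how a matching makes a choice. To *fork* an edge $pq$ that is not barred, replace it by a path $p,p_1,p_2,q_2,q_1,q$, double the edge $p_2q_2$, and add a barred edge $p_1q_1$. The two parallel edges are the *branches*. The graph remains cubic and bipartite. A legal perfect matching does one of two things on the fork:

- it contains $pp_1$, $q_1q$ and exactly one branch; or
- it contains $p_1p_2$ and $q_2q_1$, and no other edge of the fork.

These correspond to containing and avoiding $pq$. In the first case either branch may be chosen. By forking branches repeatedly, we obtain a *$k$-fork*, which has $k$ branches and the same property. Since $q_1q$ plays the role of $pq$, we can also place several $k$-forks in series on one edge, and their choices are independent.

The graph $H_1$ has one component for each $r\in X$. Start with two vertices joined by three parallel edges, two of them barred. Place a $k$-fork on the third edge, with branches $e_{r,i}$ for $i\in\Sigma$. On each $e_{r,i}$, place in series one $k$-fork for every edge $rs\in F$, with branches $e_{rs,ij}$ for $j\in\Sigma$. Bar $e_{rs,ij}$ if $(i,j)\notin R_{rs}$. A legal perfect matching of $H_1$ thus chooses a label $\ell(r)$ for each $r\in X$ and, for each $rs\in F$, a pair in $R_{rs}$ with first entry $\ell(r)$. Every such choice occurs.

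Construct $H_2$ symmetrically from $Y$, with final branches $f_{rs,ij}$. A legal perfect matching of $H_2$ chooses a label $\ell(s)$ for each $s\in Y$ and, for each $rs\in F$, a pair in $R_{rs}$ with second entry $\ell(s)$.

We draw these graphs in a grid, in the manner of reductions from tiling problems [15]. Give each $r\in X$ its own horizontal strip and each $s\in Y$ its own vertical strip. Draw the component of $r$ from left to right in its strip, with each fork inside a thin neighborhood of the edge it replaces. Keep all its vertices outside the vertical strips. Let the first $k$-fork extend across all vertical strips, and position the forks for $rs$ so that all their branches traverse the strip of $s$. Draw $H_2$ in the same way from top to bottom. Where two strips intersect, draw the edges as horizontal and vertical segments.

Neither $H_1$ nor $H_2$ crosses itself, the number of crossings is polynomial, and $e_{rs,ij}$ crosses $f_{rs,ij}$ exactly once. Call these last crossings *special*. Let $\Gamma$ consist of all crossings. At a special crossing, let $W^\gamma_{00}=1$ and let all other entries be zero. At every other crossing, let $W^\gamma=0$. Construct $G$ with $L=2|F|$, using the cube as $Q$ when $t=2$.

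A special crossing contributes 1 to $\Phi(N_1,N_2)$ if at least one of its two edges is chosen, and 0 otherwise. Hence $rs\in F$ contributes 1 if $N_1$ and $N_2$ choose the same pair for $rs$, and 2 otherwise. If they choose the same pair, it equals $(\ell(r),\ell(s))$ and lies in $R_{rs}$, so $\ell$ satisfies $rs$.

If some labeling satisfies all of $F$, then Proposition 14(ii) gives a factor of cost $|F|$. If every labeling satisfies at most $\varepsilon|F|$ edges, then by Proposition 14(iii) every $K_{t,t}$-free $t$-factor costs at least $(2-\varepsilon)|F|>\rho|F|$. A $\rho$-approximation distinguishes these cases. Planarity for $t=2$ follows from Proposition 14(iv). □

The same construction shows, without any complexity assumption, that the factor 2 in Theorem 8 cannot be lowered.

**Theorem 16.** *For every $t\ge2$, the integrality gap of $P$ for minimum-cost $K_{t,t}$-free $t$-factors is exactly 2. That is, over simple bipartite graphs with nonnegative costs and positive fractional optimum, the supremum of the ratio of the integral optimum to the fractional optimum is 2.*

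*Proof.* The upper bound is Theorem 8. For the lower bound, let $k$ be a prime. Let $X$, $Y$ and $\Sigma$ be copies of the field with $k$ elements, let $F=X\times Y$, and put

$$R_{rs}=\{(i,j)\mid i+j=r\cdot s\}.$$

This is the well-known CHSH game over that field. If a labeling satisfies $rs$, $rs'$, $r's$ and $r's'$, then $(r-r')(s-s')=0$. Thus the satisfied edges contain no square. Their degrees $d_r$ on $X$ obey $\sum_r\binom{d_r}2\le\binom k2$, so their number is at most $k^{3/2}+k$. Construct $G$ as in Theorem 15. Every $K_{t,t}$-free $t$-factor then costs at least $2k^2-k^{3/2}-k$.

Each $R_{rs}$ is a bijection, so every labeling determines legal matchings $N_1,N_2$. Average the corresponding factors from Proposition 14(ii) over all labelings, obtaining $x\in P$. At a special crossing with $(i,j)\in R_{rs}$, each coordinate of the state equals 1 with probability $1/k$. At each such crossing, replace the values on the square by

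$$x_{u_0v_0}=\tfrac1k,\qquad x_{u_1v_1}=1-\tfrac1k,\qquad x_{u_0v_1}=x_{u_1v_0}=1.$$

This preserves all degrees and the value $x(K_\gamma)$. By Proposition 14(i), no other $K_{t,t}$ is affected, so the new vector lies in $P$. There are $k^3$ such crossings, each of cost $1/k$, and no other edge contributes to the cost. The fractional optimum is therefore at most $k^2$, and the ratio tends to 2 as $k\to\infty$. □

Finally, we show that the assumption of Theorem 2 cannot be relaxed by admitting even one further cost matrix.

**Theorem 17.** *Fix $t\ge2$ and a nonnegative rational $t\times t$ matrix $W$ that is not of the form $W_{ij}=a_i+a'_j$. Unless* P = NP*, the minimum-cost $K_{t,t}$-free $t$-factor problem has no polynomial-time approximation scheme. This holds in simple $(t+1)$-regular bipartite graphs in which every $K_{t,t}$ has cost matrix $W$, up to the order of rows and columns, and all other edges cost 0 or 1.*

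*Proof.* Some $2\times2$ submatrix of $W$ has unequal diagonal sums. After permuting rows and columns, we may assume $W_{00}+W_{11}>W_{01}+W_{10}$. We use $W$ at every crossing, so that

$$\lambda:=C_{00}+C_{11}<C_{01}+C_{10}=:\tau.$$

Take a graph with $m$ edges and maximum cut size $\kappa$. For each of its vertices and edges $z$, create two vertices joined by a barred edge and by two further edges $z^0,z^1$. The components created for vertices form $H_1$, and those created for edges form $H_2$. Legal perfect matchings assign an arbitrary bit to each $z$. For each edge $z=rs$, use the four crossings

$$(r^0,z^0),\quad(r^1,z^1),\quad(s^0,z^1),\quad(s^1,z^0).$$

The first two contribute $\lambda$ in total if $r$ and $z$ have the same bit, and $\tau$ otherwise. The last two contribute $\lambda$ if $s$ and $z$ have different bits, and $\tau$ otherwise. With the best bit for $z$, the total is $2\lambda$ if $r$ and $s$ have different bits, and $\lambda+\tau$ if they have the same bit.

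Construct $G$ with $L=\lceil2\tau m\rceil+1$ and with $Q$ having no squares. By Proposition 14, the $K_\gamma$ are the only copies of $K_{t,t}$, and the minimum cost is

$$(\lambda+\tau)m-(\tau-\lambda)\kappa.$$

A $(1+\varepsilon)$-approximation of this value determines $\kappa$ up to an additive error of $\varepsilon m(\lambda+\tau)/(\tau-\lambda)$. Since $\kappa\ge m/2$, the assertion follows from Theorem 4. □

Let us close by relating these results to the unweighted theory. In [25], a minimizer of the min-max formula forces certain squares to contain exactly three edges of every maximum solution. For cardinality, it does not matter which edge is missing. Algorithm Round finds squares of the same kind among the tight constraints of the linear program, and the set $U$ in Proposition 14 creates them deliberately. With costs, the missing edge matters, and inequality (6) bounds its effect. Theorems 15 and 16 show that the factor 2 in this local inequality is the true global loss for minimum-cost factors. We do not know whether the ratio $5/6$ in Theorem 13, or the ratios in Corollary 12 for $\theta>1$, are best possible.

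## References

[1] S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy: Proof verification and the hardness of approximation problems, *Journal of the ACM*, 45 (1998), 501–555.

[2] K. Bérczi and Y. Kobayashi: An algorithm for $(n-3)$-connectivity augmentation problem: Jump system approach, *Journal of Combinatorial Theory, Series B*, 102 (2012), 565–587.

[3] M. Bosch-Calvo, F. Grandoni, Y. Kobayashi and T. Noguchi: A PTAS for weighted triangle-free 2-matching, arXiv:2603.09144, 2026.

[4] G. Cornuéjols and W. Pulleyblank: A matching problem with side conditions, *Discrete Mathematics*, 29 (1980), 135–159.

[5] A. Frank: Restricted $t$-matchings in bipartite graphs, *Discrete Applied Mathematics*, 131 (2003), 337–346.

[6] M.X. Goemans and D.P. Williamson: A general approximation technique for constrained forest problems, *SIAM Journal on Computing*, 24 (1995), 296–317.

[7] M. Grötschel, L. Lovász and A. Schrijver: *Geometric Algorithms and Combinatorial Optimization*, Springer-Verlag, 1988.

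[8] D. Hartvigsen: Finding maximum square-free 2-matchings in bipartite graphs, *Journal of Combinatorial Theory, Series B*, 96 (2006), 693–705.

[9] Z. Király: $C_4$-free 2-factors in bipartite graphs, Technical report TR-2001-13, Egerváry Research Group, 1999.

[10] Y. Kobayashi, J. Szabó and K. Takazawa: A proof of Cunningham's conjecture on restricted subgraphs and jump systems, *Journal of Combinatorial Theory, Series B*, 102 (2012), 948–966.

[11] L.C. Lau, R. Ravi and M. Singh: *Iterative Methods in Combinatorial Optimization*, Cambridge University Press, 2011.

[12] M. Makai: On maximum cost $K_{t,t}$-free $t$-matchings of bipartite graphs, *SIAM Journal on Discrete Mathematics*, 21 (2007), 349–360.

[13] B. Manthey: On approximating restricted cycle covers, *SIAM Journal on Computing*, 38 (2008), 181–206.

[14] B. Manthey: Minimum-weight cycle covers and their approximability, *Discrete Applied Mathematics*, 157 (2009), 1470–1480.

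[15] D. Marx: On the optimality of planar and geometric approximation schemes, in *Proceedings of the 48th IEEE Symposium on Foundations of Computer Science*, 2007, 338–348.

[16] T. Mömke: Weighted triangle-free 2-matchings, arXiv:2612.28292, 2026.

[17] T. Noguchi and T. Terao: A PTAS for square-free 2-matching, arXiv:2612.02081, 2026.

[18] K. Paluch and M. Wasylkiewicz: Restricted $t$-matchings via half-edges, in *Proceedings of the 29th Annual European Symposium on Algorithms*, LIPIcs 204, 2021, 73:1–73:17.

[19] G. Pap: Combinatorial algorithms for matchings, even factors and square-free 2-factors, *Mathematical Programming*, 110 (2007), 57–69.

[20] C.H. Papadimitriou and M. Yannakakis: Optimization, approximation, and complexity classes, *Journal of Computer and System Sciences*, 43 (1991), 425–440.

[21] R. Raz: A parallel repetition theorem, *SIAM Journal on Computing*, 27 (1998), 763–803.

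[22] A. Schrijver: Short proofs on the matching polyhedron, *Journal of Combinatorial Theory, Series B*, 34 (1983), 104–108.

[23] A. Schrijver: *Combinatorial Optimization: Polyhedra and Efficiency*, Springer-Verlag, 2003.

[24] K. Takazawa: A weighted $K_{t,t}$-free $t$-factor algorithm for bipartite graphs, *Mathematics of Operations Research*, 34 (2009), 351–362.

[25] K. Takazawa: Decomposition theorems for square-free 2-matchings in bipartite graphs, Preprint RIMS-1813, Research Institute for Mathematical Sciences, Kyoto University, 2015.

[26] K. Takazawa: Excluded $t$-factors in bipartite graphs: Unified framework for nonbipartite matchings, restricted 2-matchings, and matroids, arXiv:1708.00582, 2017.

[27] O. Vornberger: Easy and hard cycle covers, Preprint, Universität Paderborn, 1980.
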